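# The Price of Unbiased Quantization of the $L_1$ Ball in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy can be lost when a quantizer for the $L_1$ ball or the probability simplex in $\mathbb R^d$ is required to be unbiased. Fix any norm, let $\log d\le k\le d$, and let $\varepsilon_k$ be the least error of a $k$-bit quantizer that may be biased. For every $L$ above a universal constant, there is an unbiased quantizer with $Lk$ bits and no shared randomness whose error is always
$$O\!\left(1+\frac{\log\log(2d/k)}{\log L}\right)\varepsilon_k .$$
For $L\le\log(2d/k)$ this is optimal in the worst case over norms, even among variable-length quantizers with shared randomness. The main ingredient is a sparsification theorem that holds in every norm: if the simplex has a $k$-bit quantizer with error $\varepsilon$, then every probability vector is an average of $O(k)$-sparse probability vectors within $10\varepsilon$ of it. For the $L_1$ ball we also give a version that makes polynomially many calls to a given biased quantizer and to a convex programming routine. In its error bound, $2d/k$ is replaced by $2dD/\varepsilon$, where $D$ is the radius of the ball in the chosen norm.

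## 1 INTRODUCTION

In distributed mean estimation (DME), a server averages quantized vectors received from many users. Unbiased quantizers are preferred because their errors cancel in the average. They are also harder to design. A biased quantizer only needs one codeword near each input, while an unbiased one needs the input to lie in the convex hull of nearby codewords.

Suresh Babu et al. (2025) gave an unbiased quantizer for the $L_1$ ball that rounds the input to a nearby type and uses no shared randomness. At constant rate, its Euclidean error matches the covering lower bound up to a constant. In that setting, unbiasedness is essentially free.

We ask whether this is a property of the $L_1$ ball or of the Euclidean norm. Errors in probability vectors are often measured in other ways, such as total variation, Kolmogorov, Wasserstein or kernel distances, or the largest error over a family of linear queries. Moreover, every polytope is a linear image of a simplex, so arbitrary norms on the simplex describe arbitrary polytopes in normed spaces.

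Our contributions are as follows. Throughout, $\log d\le k\le d$.

- **Unbiasedness is nearly free in every norm.** With a constant factor more bits, the error grows by a factor of at most $O(1+\log\log(2d/k))$. Messages have fixed length, no randomness is shared, and the error bound holds with probability one.

- **We find the whole trade-off.** With $L$ times more bits, for $L$ between a universal constant and $\log(2d/k)$, the worst-case factor over all norms is $\Theta(\log\log(2d/k)/\log L)$. Keeping the error within a constant factor can therefore cost a power of $\log(2d/k)$ in rate.

- **Sparse vectors are as accurate as any code.** In every norm, $32k$ nonzero entries give an unbiased approximation within ten times the error of the best $k$-bit quantizer. With $O_\delta(k)$ entries the factor is $2+\delta$, and the constant $2$ is optimal. Thus a $k$-bit sketch that answers a family of linear queries on all distributions yields weighted coresets of size $O(k)$ with comparable error.

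- **Debiasing is a black-box reduction.** For the $L_1$ ball, a given quantizer can be made unbiased in expected polynomial time, counting calls to that quantizer and to a convex programming routine as single steps. The error factor is slightly different (Theorem 5.5).

The lower bound concerns the worst norm. For a particular norm, the price may be smaller.

## 2 PRIOR WORKS

Unbiased quantization for DME was studied by Suresh et al. (2017) and Alistarh et al. (2017). Gandikota et al. (2021) formulated it through convex hulls, and Mayekar and Tyagi (2020) treated $L_p$ balls. These results, like those of Suresh Babu et al. (2025), concern specific geometries.

Maurey's empirical method (Pisier, 1981) turns sparse approximations into coverings. Theorem 5.2 goes in the opposite direction. In Hilbert space, Siegel and Xu (2022) and Li and Siegel (2024) bound greedy sparse approximation by entropy numbers. In general norms, the standard approach repeatedly halves the support by partial coloring (Beck, 1981; Dadush et al., 2018; Reis and Rothvoss, 2022). It pays an error at each of about $\log(d/k)$ halvings. Our argument avoids this accumulation.

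The closest geometric result is due to Milman and Szarek (2000); see also Artstein et al. (2004, Proposition 5). They consider the convex hull of $2^k$ points with a Euclidean covering of size $2^k$, and bound its local mean width up to the cube of the logarithm of its radius. That work is Euclidean and was motivated by duality of metric entropy, which fails for general norms (OpenAI, 2026). We use neither mean width nor duality.

We borrow several techniques.

- Lemma 5.1 uses the density-increment argument of Göös et al. (2016) and Alweiss et al. (2021).
- Lemma 5.2 is a mass-preserving form of Beck's pigeonhole argument.
- Algorithm 1 uses randomized antithetic multilevel Monte Carlo (Blanchet and Glynn, 2015; Rhee and Glynn, 2015). Zukerman et al. (2025) applied multilevel Monte Carlo to compression, with levels of increasing precision. All our levels use the same quantizer, which keeps the message length fixed.
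- The norm in our lower bound comes from a summation operator on a tree. Its covering estimate follows the idea of Lifshits (2012), who treated a critical Hilbert-space case.

## 3 NOTATION

Logarithms are to base 2 unless written $\ln$. The unit $L_1$ ball in $\mathbb R^d$, $d\ge2$, is $\mathcal B$, the probability simplex is $\Delta^d$, and $e_1,\dots,e_d$ is the standard basis. We write $\mathcal X$ for either $\mathcal B$ or $\Delta^d$.

A vector is $s$-sparse if it has at most $s$ nonzero entries. The type of a sequence $(i_1,\dots,i_m)$ is $\frac1m\sum_j e_{i_j}$. The symbol $\|\cdot\|$ denotes an arbitrary norm, and $c,C,C_1,\dots$ are positive universal constants.

## 4 UNBIASED QUANTIZATION AND DISTRIBUTED MEAN ESTIMATION

Let $\varepsilon_k$ be the least radius for which $2^k$ balls of $\|\cdot\|$ cover $\mathcal X$. This is the least worst-case error of a $k$-bit quantizer when bias is allowed.

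An *unbiased $\ell$-bit quantizer* consists of a randomized encoder $\mathcal X\to\{0,1\}^\ell$ and a deterministic decoder, whose output $\hat x$ satisfies $\mathbb E\hat x=x$ for all $x\in\mathcal X$. It has *sure error* $r$ if $\|\hat x-x\|\le r$ for all inputs and all outcomes. The convex hull of its codebook contains $\mathcal X$, so $\ell\ge\log d$. This is why we assume $k\ge\log d$.

Our lower bound allows more. The encoder and decoder may share a random variable independent of the input. The message may have variable length, provided that it is prefix-free given that variable. Only the expected length and the mean squared error are counted.

In DME, $n$ users independently quantize $x(1),\dots,x(n)\in\mathcal X$, and the server estimates their mean $\mu$ by the mean $\hat\mu$ of the decoded vectors. Suppose the quantizer is unbiased with sure error $r$. If the norm comes from an inner product, then $\mathbb E\|\hat\mu-\mu\|^2\le r^2/n$. If the norm is the largest absolute value of $N$ linear queries, then Hoeffding's lemma gives
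$$\mathbb E\|\hat\mu-\mu\|\le r\sqrt{2\ln(2N)/n}.$$

## 5 OUR SOLUTION AND MAIN RESULTS

Our main result follows from Theorems 5.3 and 5.4. The deduction is in Section 6.2.

**Theorem 5.1.** *There are universal constants $c,C,L_0$ with the following property. Let $k$ and $L$ be integers with $\log d\le k\le d$ and $L\ge L_0$, and put $u=\log(2d/k)$.*

*(a) For every norm, $\mathcal X$ has an unbiased $Lk$-bit quantizer with sure error at most*
$$C\left(1+\frac{\log u}{\log L}\right)\varepsilon_k .$$

*(b) If $L\le u$, there is a norm for which every unbiased quantizer of $\mathcal X$ with expected length at most $Lk$, even with shared randomness, satisfies*
$$\sup_{x\in\mathcal X}\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\ge c\,\frac{\log u}{\log L}\,\varepsilon_k .$$

For a norm given by an inner product, averaging $O(\log^2(2u))$ independent copies of the quantizer in (a), with $L=L_0$, reduces the root mean squared error to $\varepsilon_k$. By (b), general norms can require a power of $u$ times more bits to reach the same accuracy.

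### 5.1 Unbiased Sparsification

An *$(s,r)$-sparsifier* of $x\in\Delta^d$ is a finitely valued random vector $y\in\Delta^d$ with $\mathbb Ey=x$ that is always $s$-sparse and always satisfies $\|y-x\|\le r$.

In this subsection, $\|\cdot\|$ may be a seminorm and $k\ge1$ is any integer. We assume that $\Delta^d$ is partitioned into at most $2^k$ *cells*, each of diameter at most $\rho>0$. A covering of radius $\varepsilon$ gives such a partition with $\rho=2\varepsilon$.

**Theorem 5.2.** *Every $x\in\Delta^d$ has a $(32k,5\rho)$-sparsifier. For every $\delta\in(0,1]$, it also has an $(s,(1+\delta)\rho)$-sparsifier with $s\le Ck\delta^{-1}\log(2/\delta)$.*

The factor $1+\delta$ cannot be replaced by a constant below $1$ if $s$ is to be independent of $d$. In the $L_1$ norm the simplex has diameter $2$, and every $s$-sparse probability vector is at distance at least $2(1-s/d)$ from the uniform vector.

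The first lemma sparsifies half of the mass in one step.

**Lemma 5.1.** *Let $m>k$ be an integer. Every $x\in\Delta^d$ can be written as $x=\frac12x'+\frac12x''$ with $x',x''\in\Delta^d$, where $x'$ has an $\big(m,\frac{m}{m-k}\rho\big)$-sparsifier.*

*Proof.* Draw $I_1,\dots,I_m$ independently from $x$. Some cell contains their type with probability at least $2^{-k}$. Call this event $A$.

Consider events $F$ of positive probability that fix the values of $I_j$ for all $j$ in a set $T$, and that satisfy
$$\mathbb P(A\mid F)\ge2^{|T|-k}.$$
The choice $T=\emptyset$ qualifies, and every choice has $|T|\le k$. Take one with $|T|$ maximal. For $j\notin T$ and $x_i>0$, maximality gives
$$\mathbb P(I_j=i\mid A\cap F)=x_i\,\frac{\mathbb P(A\mid F,\ I_j=i)}{\mathbb P(A\mid F)}\le2x_i .$$

Condition on $A\cap F$, and let $y$ be the type of $(I_j)_{j\notin T}$. Then $x'=\mathbb Ey$ satisfies $x'\le2x$ entrywise, so $x''=2x-x'$ is a probability vector.

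The difference of two possible values of $y$ equals $m/(m-|T|)$ times the difference of two points in one cell. Since $x'$ is an average of these values, $\|y-x'\|\le\rho m/(m-k)$. □

The second lemma removes a few entries.

**Lemma 5.2.** *Suppose $w\in\Delta^d$ has at least $32k$ nonzero entries. There is a vector $v$ with $\|v\|\le\rho$ such that $w+v$ and $w-v$ are probability vectors, each with at least $2k$ fewer nonzero entries than $w$.*

*Proof.* Arrange $32k$ coordinates of the support into two blocks of $8k$ pairs. Consider one block, of total mass $\eta$. A string $\sigma\in\{0,1\}^{8k}$ selects one coordinate from each pair. Let $w_\sigma$ be the restriction of $w$ to the selected coordinates. Then
$$\eta^{-1}\big(w_\sigma+(\eta-\|w_\sigma\|_1)e_1\big)\in\Delta^d .$$

Some cell contains these points for at least $2^{7k}$ strings. By Hoeffding's inequality, at most $2^{8k}e^{-k}<2^{7k}$ strings are within Hamming distance $2k$ of a given one. So two strings $\sigma,\sigma'$ belonging to that cell differ in at least $2k$ positions. The vector $w_\sigma-w_{\sigma'}$, with coordinate sum $\lambda$, satisfies
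$$\|w_\sigma-w_{\sigma'}-\lambda e_1\|\le\rho\eta .$$

Let $v_1,v_2$ be the vectors obtained in this way from the two blocks, with coordinate sums $\lambda_1,\lambda_2$. Choose $\alpha_1,\alpha_2$ with $\alpha_1\lambda_1+\alpha_2\lambda_2=0$ and $\max(|\alpha_1|,|\alpha_2|)=1$. Put $v=\alpha_1v_1+\alpha_2v_2$.

The terms in $e_1$ cancel, so $\|v\|\le\rho$. Also $\sum_iv_i=0$ and $|v_i|\le w_i$, so $w\pm v\in\Delta^d$. In a block whose coefficient has absolute value $1$, each pair on which the two strings differ loses one entry, for either sign. □

Using Lemma 5.2 alone would pay an error at every reduction of the support. Combining the two lemmas makes the earlier errors contract.

*Proof of Theorem 5.2.* Suppose every point of $\Delta^d$ has a $(32k,r)$-sparsifier. This holds when $r$ is the diameter of the simplex, by sampling a vertex.

Given $x$, apply Lemma 5.1 with $m=2k$. Let $y$ be the resulting $(2k,2\rho)$-sparsifier of $x'$, and let $z$ be a $(32k,r)$-sparsifier of $x''$. Then $w=(y+z)/2$ is a $(34k,\rho+r/2)$-sparsifier of $x$.

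Whenever $w$ has more than $32k$ nonzero entries, replace it by $w\pm v$ from Lemma 5.2, with a fair sign. The result is a $(32k,2\rho+r/2)$-sparsifier of $x$. Iterating $r\mapsto2\rho+r/2$ gives $r\le5\rho$ after finitely many steps.

For the second claim, take $m=k+\lceil2k/\delta\rceil$ and $t=\lceil\log(8/\delta)\rceil$. Applying Lemma 5.1 $t$ times gives
$$x=\sum_{j=1}^t2^{-j}x^{(j)}+2^{-t}x'',$$
where each $x^{(j)}$ has an $(m,(1+\delta/2)\rho)$-sparsifier. Sparsify $x''$ by the first claim. The combined vector has at most $tm+32k$ nonzero entries, and its error is at most
$$(1-2^{-t})(1+\delta/2)\rho+5\cdot2^{-t}\rho\le(1+\delta)\rho. \qquad\square$$

### 5.2 Error and Communication Rate

Let $Q$ be a deterministic $k$-bit quantizer of $\mathcal X$ with error $\varepsilon=\varepsilon_k$.

Every $x\in\mathcal X$ is the mean of $32k$-sparse vectors of $\mathcal X$ within $10\varepsilon$ of it. For the simplex this is Theorem 5.2. For the ball, apply that theorem to the face with the sign pattern of $x\ne0$, and scale by $\|x\|_1$.

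Describing such a support can still take about $ku$ bits. We therefore split the vector further.

**Lemma 5.3.** *Let $b\ge2$ be an integer. Every $s$-sparse $z\in\mathcal X$ is the average of $b$ vectors of $\mathcal X$ that are $(s/b+b)$-sparse.*

*Proof.* Keep the signs fixed and sort the absolute values in decreasing order. Set aside the largest $b$. Deal the rest cyclically into $b$ groups, so that each group receives at most $s/b$ nonzero entries.

An entry dealt in any round is at most the average of the preceding round, where the entries set aside count as round zero. So every group has mass at most $\|z\|_1/b$. Distribute the mass set aside to bring each group to exactly $\|z\|_1/b$, and multiply each group by $b$. □

We call these $b$ vectors the *children* of $z$. The next lemma handles vectors that are already very sparse.

**Lemma 5.4.** *Let $k\le d$ and $s\ge0$. There is a set of at most $2^{3k+(u+3)s}$ vectors such that every $s$-sparse $z\in\mathcal X$ is a convex combination of members within $6\varepsilon$ of $z$.*

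*Proof.* Fix a support $S$ with $|S|\le s$. The set $\mathcal X\cap\mathbb R^S$ has a $2\varepsilon$-net of at most $2^k$ of its own points. The unit ball of $\|\cdot\|$ in $\mathbb R^S$ has a $\frac12$-net $\mathcal N$ of at most $5^s$ of its own points, and it is contained in $2\operatorname{conv}\mathcal N$.

If $z_0$ is a net point within $2\varepsilon$ of $z$, then $z\in\operatorname{conv}(z_0+4\varepsilon\mathcal N)$. All points of $z_0+4\varepsilon\mathcal N$ are within $6\varepsilon$ of $z$.

Finally, the number of supports is at most $(d/k)^s(1+k/d)^d\le2^{us+2k}$. □

> **Algorithm 1: Our quantization scheme**
>
> **Parameters:** integers $b\ge2$ and $J=\lceil\log u/\log b\rceil$.
>
> **Encoder,** on input $x\in\mathcal X$:
> 1. Draw a $32k$-sparse $y_0\in\mathcal X$ with mean $x$ and $\|y_0-x\|\le10\varepsilon$.
> 2. For $0\le j<J$, let $y_{j+1}$ be a uniformly random child of $y_j$, and put
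> $$t_j=\frac1b\sum_{z\text{ child of }y_j}Q(z)-Q(y_j).$$
> 3. Round $y_J$ without bias to a point $\tilde y$ of the set in Lemma 5.4, with $s=32k/u+2b$. Put $t_J=\tilde y-Q(y_J)$.
> 4. Draw $I$ uniformly from $\{0,\dots,J\}$. Send $I$, the codeword $Q(y_0)$, and the codewords that define $t_I$.
>
> **Decoder:** output $\hat x=Q(y_0)+(J+1)t_I$.

**Theorem 5.3.** *For $\log d\le k\le d$, Algorithm 1 is unbiased, uses at most $C_1bk$ bits, and has sure error at most $(18+7J)\varepsilon_k$.*

*Proof.* By Lemma 5.3, $y_J$ has at most $32k/b^J+2b\le32k/u+2b$ nonzero entries. So Step 3 is well defined.

Condition on $y_0$. For $j<J$ we have $\mathbb Et_j=\mathbb EQ(y_{j+1})-\mathbb EQ(y_j)$. The sequence $(y_j)$ is a martingale, so $\mathbb Et_J=y_0-\mathbb EQ(y_J)$. These expectations sum to $y_0-Q(y_0)$. Hence $\mathbb E[\hat x\mid y_0]=y_0$, and $\mathbb E\hat x=x$.

Each vector is the average of its children, so $\|t_j\|\le2\varepsilon$ for $j<J$. Also $\|t_J\|\le7\varepsilon$. Therefore
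$$\|\hat x-x\|\le10\varepsilon+\varepsilon+7(J+1)\varepsilon .$$

Describing $t_j$ for $j<J$ takes $(b+1)k$ bits. Since $1\le u\le2k$, describing $t_J$ takes $O(k+us)=O(bk)$ bits. The index $I$ and the codeword $Q(y_0)$ take $O(k)$ bits. Pad all messages to the same length. □

### 5.3 Lower Bounds

The loss of one factor $\varepsilon_k$ per level in Algorithm 1 is unavoidable.

**Theorem 5.4.** *Let $b\ge2$ and $\kappa,J\ge1$ be integers, and let $d\ge\kappa\,2^{2b^J-2}$. There is a norm on $\mathbb R^d$ with $\varepsilon_{8\kappa}\le9$ for which every unbiased quantizer of $\mathcal X$ with expected length at most $\ell$, even with shared randomness, satisfies*
$$\sup_{x\in\mathcal X}\big(\mathbb E\|\hat x-x\|^2\big)^{1/2}\ge\frac{J}{(17+8\ell/\kappa)^{1/(1+\log b)}}-1 .$$

The norm is a weighted $L_p$ norm of a hierarchical histogram, with $p=1+1/\log b$. The proof is in Section 6.1.

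### 5.4 A Polynomial-Time Version

The proof of Theorem 5.2 is not efficient, but the same contraction can be carried out by sampling and convex programming. We work in real arithmetic. A call to the encoder or decoder of $Q$ counts as one step, as does the solution of a convex program defined by $\|\cdot\|$.

**Theorem 5.5.** *Let $Q$ be any deterministic $k$-bit quantizer of $\mathcal B$ with error at most $\varepsilon$. Assume $k\ge\log d$ and $\varepsilon\le D:=\max_i\|e_i\|$. For every integer $b\ge2$, there is an unbiased $O(bk)$-bit quantizer of $\mathcal B$ with sure error*
$$O\!\left(1+\frac{\log\log(2dD/\varepsilon)}{\log b}\right)\varepsilon .$$
*Its encoder takes expected $\operatorname{poly}(d,k,b)$ steps. Its decoder makes at most $b+2$ calls to the decoder of $Q$.*

This has the same error factor as Theorem 5.3, up to a constant, when $k\le\sqrt d$ and $D/\varepsilon\le d^{O(1)}$. The proof is in Section 6.3.

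## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proof of Theorem 5.4

#### 6.1.1 The norm

Take $\kappa$ rooted trees of depth $J$, in which each node at depth $j-1$ has $2^{b^j}$ children. The number of nodes at depth $j$ in one tree lies between $2^{b^j}$ and $2^{2b^j-2}$. So we can identify the leaves with distinct coordinates of $\mathbb R^d$.

For a node $v$ at depth $j=j(v)\ge1$, let $x(v)$ be the sum of $x$ over the leaves below $v$, and put $\tau_v=b^j/\kappa$. Let
$$p=1+\frac1{\log b}\in(1,2],\qquad q=\frac p{p-1}=1+\log b\ge2 .$$
Note that $b^{p-1}=2$. Define
$$\|x\|=\Big(\sum_v\tau_v^{1-p}|x(v)|^p\Big)^{1/p}+\sum_{i\text{ not a leaf}}|x_i| .$$
Here and below, sums over $v$ exclude the roots.

#### 6.1.2 The covering bound

Fix $x\in\mathcal B$. Let $m(v)$ be the sum of $|x_i|$ over the leaves below $v$. Call $v$ *heavy* if $m(v)\ge\tau_v$, and *light* otherwise. Along any path from a root, $m(v)/\tau_v$ decreases by a factor of at least $b$ at each step. Summing geometric series along paths gives
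$$\sum_{v\text{ heavy}}\tau_v=\sum_{i\text{ leaf}}|x_i|\sum_{\substack{v\text{ heavy}\\ \text{above }i}}\frac{\tau_v}{m(v)}\le2, \tag{1}$$
$$\sum_{v\text{ light}}\tau_v^{1-p}m(v)^p=\sum_{i\text{ leaf}}|x_i|\sum_{\substack{v\text{ light}\\ \text{above }i}}\Big(\frac{m(v)}{\tau_v}\Big)^{p-1}\le2. \tag{2}$$
In these sums a leaf counts as being above itself.

Let $n(v)$ be $x(v)/\tau_v$ rounded toward zero. It vanishes at light nodes. The residual $|x(v)-\tau_vn(v)|$ is at most $\tau_v$ at heavy nodes and at most $m(v)$ at light nodes. By (1) and (2),
$$\sum_v\tau_v^{1-p}|x(v)-\tau_vn(v)|^p\le4 .$$
So the leaf parts of two points with the same array $n$ are at distance at most $8$. Taking one such leaf part as a center covers all points with that array to within $9$.

It remains to count the arrays. We have $\sum_v|n(v)|\le\sum_j\kappa b^{-j}\le\kappa$. By (1), $\sum_{n(v)\ne0}b^{j(v)}\le2\kappa$. Hence every array that occurs satisfies
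$$W(n):=\sum_{v:\,n(v)\ne0}\big(|n(v)|+3b^{j(v)}\big)\le7\kappa .$$
Summing over all integer arrays,
$$\sum_n2^{-W(n)}=\prod_v\big(1+2^{1-3b^{j(v)}}\big)\le\exp\Big(\frac\kappa2\sum_j2^{-b^j}\Big)\le e^{\kappa/4}.$$
So at most $2^{7\kappa}e^{\kappa/4}\le2^{8\kappa}$ arrays occur, and $\varepsilon_{8\kappa}\le9$.

#### 6.1.3 The bound for unbiased quantizers

Choose independent uniform leaves $\Lambda_1,\dots,\Lambda_\kappa$, one from each tree. Use the input $x=\frac1\kappa\sum_ie_{\Lambda_i}\in\Delta^d$. Then
$$\|x\|^p=\sum_{j=1}^Jb^{-j(p-1)}\le1 .$$
Let $\xi_v$ be the indicator that $v$ lies above a chosen leaf. Then $\sum_v\xi_vx(v)=J$.

Let $Z$ consist of the message and all randomness available to the decoder. Put $\pi_v=\mathbb E[\xi_v\mid Z]$. Unbiasedness and Hölder's inequality give
$$J=\mathbb E\sum_v\xi_v\hat x(v)=\mathbb E\sum_v\pi_v\hat x(v)\le\big(\mathbb E\|\hat x\|^p\big)^{1/p}\Big(\mathbb E\sum_v\tau_v\pi_v^q\Big)^{1/q}. \tag{3}$$

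Let $h_i$ be the relative entropy, in bits, of the law of $\Lambda_i$ given $Z$ with respect to the uniform law. The leaves are independent and the message is prefix-free, so
$$\sum_i\mathbb Eh_i\le I(\Lambda_1,\dots,\Lambda_\kappa;Z)\le\ell .$$

Fix a tree $i$ and a depth $j$. The numbers $\pi_v$ at this depth form a probability vector. Let $U$ be the set of these nodes with $\pi_v\ge2^{-b^j/2}$. It has at most $2^{b^j/2}$ elements, so its uniform probability is at most $2^{-b^j/2}$. Data processing gives
$$h_i\ge\tfrac12b^j\sum_{v\in U}\pi_v-1 .$$
Since $q\ge2$, the sum of $\pi_v^q$ over this depth of tree $i$ is at most
$$\min\Big(1,\frac{2(h_i+1)}{b^j}\Big)^2+2^{-b^j/2}.$$

Multiply by $b^j$ and sum over $j$. The first terms form two geometric series with total at most $8(h_i+1)$. The second terms total at most $\sum_{n\ge1}n2^{-n/2}<9$. Thus
$$\mathbb E\sum_v\tau_v\pi_v^q\le17+8\ell/\kappa .$$
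Substitute this in (3). Since $p\le2$ and $\|x\|\le1$, we have $(\mathbb E\|\hat x\|^p)^{1/p}\le1+(\mathbb E\|\hat x-x\|^2)^{1/2}$, which proves the theorem. □

### 6.2 Proof of Theorem 5.1

Take $L_0\ge\max(9,4C_1^2)$. Part (a) is Theorem 5.3 with $b=\lfloor L/C_1\rfloor\ge\sqrt L$.

For (b), the inequalities $9\le L\le u$ imply $d\ge256k$, and hence $k\ge8$. Put
$$\kappa=\lfloor k/8\rfloor\ge k/16,\qquad b=L,\qquad J=\lfloor\log_L(u/2)\rfloor .$$
Then $J\ge\log_Lu-2$ and $\kappa2^{2b^J-2}\le d$.

**Case 1: $J\ge48$.** Apply Theorem 5.4 with $\ell=Lk\le16L\kappa$. Its denominator is at most
$$(144L)^{1/(1+\log L)}\le24 .$$
So the root mean squared error is at least $J/24-1\ge J/48$, while $\varepsilon_k\le9$. This proves (b).

**Case 2: $J<48$.** Now $\log_Lu\le50$, so a constant lower bound suffices. Use the $L_1$ norm, for which $\varepsilon_k\le1$.

Form $n=\lfloor d/2\rfloor$ pairs of coordinates, and put mass $1/n$ on a uniformly random member of each pair. Guess each choice by taking the larger entry of $\hat x$ in the pair. Each wrong guess contributes at least $1/n$ to $\|\hat x-x\|_1$.

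Since $Lk\le uk\le n/2$, Fano's inequality shows that the expected fraction of wrong guesses is at least $1/10$. Hence $\mathbb E\|\hat x-x\|_1\ge1/10$. □

### 6.3 Proof of Theorem 5.5

We use the following result of Rothvoss (2017). If a symmetric convex set $W\subset\mathbb R^n$ has standard Gaussian measure at least $e^{-n/500}$, then a randomized polynomial-time algorithm finds a point of $W\cap[-1,1]^n$ with at least $n/9000$ coordinates in $\{-1,1\}$. The algorithm projects a Gaussian vector onto $W\cap[-1,1]^n$. Its output can be checked, so we repeat it until it succeeds.

Put $m=1024k$ and $s=18000m$.

#### 6.3.1 Reducing the mass

Let $\|x\|_1=1$. Let $y$ be the type of $m$ independent samples from $|x|$, with the signs of $x$ attached. Superadditivity and convexity of relative entropy, followed by Pinsker's inequality, show that every event $A$ with $\mathbb P(A)\ge2^{-k-1}$ satisfies
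$$\|\mathbb E[y\mid A]-x\|_1\le\sqrt{2(k+1)\ln2/m}\le\tfrac1{16}. \tag{4}$$

*Accept* $y$ if there is a vector $z$ with $\|z\|_1\le\frac1{16}$ and $\|y-x-z\|\le2\varepsilon$. This is a convex feasibility problem.

With probability at least $\frac12$, the sample $y$ falls in a cell of $Q$ whose probability is at least $2^{-k-1}$. It is then accepted, because $z=\mathbb E[y\mid\text{cell}]-x$ works by (4). Applying (4) again shows that the mean of an accepted sample is within $\frac1{16}$ of $x$ in $L_1$.

Draw $N=1024d$ accepted samples $y_i$, with witnesses $z_i$ and average $\bar y$. We have $\mathbb E\|\bar y-\mathbb E\bar y\|_1\le\sqrt{d/N}=\frac1{32}$. So $\|\bar y-x\|_1\le\frac18$ with probability at least $\frac12$. Repeat until this holds.

Put $g_i=y_i-x-z_i$, with average $\bar g$, and draw $I$ uniformly from $\{1,\dots,N\}$. The vector
$$x+g_I-\bar g=y_I+r,\qquad r=-z_I-\bar g,$$
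has mean exactly $x$ and is within $4\varepsilon$ of $x$. Moreover, $y_I$ is $m$-sparse and $\|r\|_1\le\frac1{16}+\frac3{16}=\frac14$.

#### 6.3.2 Reducing the support

Let $w$ have more than $s$ nonzero entries. Form $n=s/2$ disjoint pairs $(i_j,i_j')$ in its support, and put
$$a_j=w_{i_j}e_{i_j}-w_{i'_j}e_{i'_j},\qquad W=\Big\{t\in\mathbb R^n:\Big\|\sum_jt_ja_j\Big\|\le2\varepsilon\|w\|_1\Big\}.$$

For a standard Gaussian $t$, the vector $\sum_jt_ja_j$ lies in $2\|w\|_1\mathcal B$ with probability at least $\frac12$. This set is covered by $2^k$ balls of radius $2\varepsilon\|w\|_1$. So the preimage $A$ of one of these balls is a convex set of Gaussian measure at least $2^{-k-1}$.

Since $\frac12(A-A)\subset W$, log-concavity and symmetry of the Gaussian measure show that $W$ has measure at least $2^{-k-1}\ge e^{-n/500}$.

Take $t$ from Rothvoss's algorithm, and replace $w$ by $w\pm\sum_jt_ja_j$ with a fair sign. This step is unbiased and moves $w$ by at most $2\varepsilon\|w\|_1$. It at most doubles $\|w\|_1$. For either sign, it removes at least $n/9000=m$ entries.

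#### 6.3.3 The recursion and the quantizer

We construct unbiased maps $S_h$ whose outputs are $s$-sparse and satisfy
$$\|S_h(x)\|_1\le4\|x\|_1,\qquad\|S_h(x)-x\|\le\sigma_h\|x\|_1 .$$
Set $S_h(0)=0$. By scaling, it suffices to define them for $\|x\|_1=1$. The map $S_0$ samples one signed coordinate, so we may take $\sigma_0=2D$.

To compute $S_{h+1}(x)$, obtain $y_I+r$ from Section 6.3.1 and put $w=y_I+S_h(r)$. Then $\|w\|_1\le2$, and $w$ is $(s+m)$-sparse. If $w$ is not $s$-sparse, apply Section 6.3.2. This gives the required properties with $\sigma_{h+1}=8\varepsilon+\sigma_h/4$.

The $2^k$ balls cover a segment of length $2D$, so $D/\varepsilon\le2^k$. Hence $\sigma_h\le12\varepsilon$ for some $h=O(k)$.

Put $u_*=\log(2dD/\varepsilon)=O(k)$ and $J=\lceil\log u_*/\log b\rceil$. Run Algorithm 1 from $y_0=S_h(x)/4\in\mathcal B$, and multiply its output by $4$.

In Step 3, round each nonzero entry of $y_J$ without bias to an adjacent multiple of $1/M$, where $M=\lceil dD/\varepsilon\rceil$. This moves $y_J$ by at most $\varepsilon$. There are $O(k/u_*+b)$ such entries, and each index and value takes $O(u_*)$ bits. The message therefore has $O(bk)$ bits.

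The proof of Theorem 5.3 shows that the output is unbiased, with sure error at most $12\varepsilon+4\varepsilon+8(J+1)\varepsilon$. Every repetition above succeeds with probability bounded below by a constant, so the expected number of steps is polynomial. □
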